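# From Two Gaussian Classes to Many: How Much Adaptivity Does Discriminant Analysis Need?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive discriminant analysis classifies a signal from a few linear measurements, each chosen in view of the previous ones. Gribonval studied it for two Gaussian classes and asked how much it gains over a fixed projection. We determine the largest possible gain, up to logarithmic factors, for $K$ Gaussian classes with arbitrary means and covariances in any dimension. A single subspace of dimension about $Km$, obtained by eigenvector computations, simulates every adaptive strategy with $m$ measurements, and the factor $K$ is necessary. If measurements may be taken in $r$ rounds and $m$ exceeds a polynomial in $K$, the optimal factor is $K^{1/\lceil r/2\rceil}$. Rounds therefore count in pairs: in the worst case two are hardly better than one, three reduce the factor to $\sqrt K$, and $O(\log K)$ rounds nearly match unlimited adaptivity. At exponentially small error rates the gain can be larger, since three adaptive measurements may do the work of $K(K-1)/2$ fixed ones.**

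***Index Terms*—Adaptivity gap, Bhattacharyya distance, classification tree, discriminant analysis, Gaussian mixture, sequential testing.**

## I. Introduction

Nonlinear approximation improves on linear approximation by letting the subspace depend on the signal. Gribonval [1] proposed to use the same freedom in classification, under the name of adaptive discriminant analysis (ADA). For two centered Gaussian classes, he proved that greedy maximization of mutual information can select features in a signal-dependent order. He observed a saving of about 20% in the number of measurements, expected it to grow with the dimension, and singled out the comparison with fixed projections as a fundamental question.

This paper makes that comparison for any number of Gaussian classes and for all adaptive strategies, greedy or not. It also determines how many rounds of adaptation are needed to obtain the gain. For fixed accuracy and fixed $r$, and for a large measurement budget, allowing only $r$ rounds multiplies the budget in the worst case by
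$$K^{1/\lceil r/2\rceil},$$
up to powers of $\log K$. Neither the dimension nor the conditioning of the covariances enters the bounds.

Section II reviews earlier work and Section III defines the strategies. The theorems are stated in Section IV, and the constructions behind them are described in Section V. All proofs are in the Appendix.

## II. From Fixed to Adaptive Projections

### A. Fixed Projections

If $K$ Gaussian classes share their covariance, the $K-1$ directions of linear discriminant analysis (LDA) form a sufficient statistic [2]. With unequal covariances there is in general no sufficient subspace of small dimension. For two classes, divergence-maximizing projections are studied in [3], [4]. For several classes concentrated near subspaces, the number of measurements needed at low noise is studied in [5].

### B. Adaptive Projections

Sequential selection by an information criterion is used in active testing [6] and in [1]. It has been developed for Gaussian mixtures in [7]–[9]. These works propose and analyze particular rules. We are not aware of an earlier dimension-free bound on the advantage of the best adaptive strategy for $K$ general Gaussian classes.

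### C. Limited Adaptivity

Gains in error exponent are studied in [10] for observations that are independent given the hypothesis. The closest result on rounds is that of Ghuge, Gupta and Nagarajan [11]. When the unknown is one of $s$ scenarios, each of which fixes the outcome of every test, $r$ rounds cost a factor $s^{1/r}$ up to logarithms.

Neither model covers ADA. A Gaussian class has a continuum of realizations, and all measurements are made on the same one. A strategy can therefore profit from values that say nothing about the class. This is why the exponent changes from $1/r$ to $1/\lceil r/2\rceil$.

## III. Strategies and Rounds

The signal $X\in\mathbb R^N$ is a single draw from one of the known laws $P_k=\mathcal N(\mu_k,\Sigma_k)$, $1\le k\le K$, with $\Sigma_k$ positive definite. For a subspace $V$, let $\Pi_V$ be the orthogonal projector and $X_V=\Pi_VX$.

An *$r$-round strategy* observes the projections of $X$ on $r$ successive subspaces. Each is a Borel function of the earlier observations and of an independent random seed. The *size* of the strategy is the largest possible sum of their dimensions. Its *transcript* consists of the seed and the observations. An *$m$-step strategy* has size at most $m$ and any number of rounds. A *classifier* $T$ is a strategy followed by a decision, and $e_k(T)$ is its error probability under $P_k$. We write $T(X)$ for the transcript or the decision, according to context.

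*Example 1:* Let $X=(z,w_1,\dots,w_K)$ consist of standard normal blocks in $\mathbb R^n$. In class $k$, let $\operatorname{Cov}(z,w_k)=\alpha I$, with no other correlations. The block $z$ carries no information on the class. Once it is known, however, the $K$ numbers $\langle w_k,z\rangle$ identify the class as soon as $\alpha^2n$ is a large multiple of $\log K$. One round reads the noise and a second one uses it.

## IV. Adaptive Features for $K$ Gaussian Classes

### A. Notations

Throughout, $K\ge2$ and $m\ge1$. The letters $C,c$ denote positive absolute constants whose values may change. The density of $X_V$ under $P_k$ is $p_k^V$.

Given $X_V$, let $\hat k$ be the first index that maximizes $p_k^V(X_V)$. The *completed signal* $X^*$ is a fresh draw from $P_{\hat k}(\,\cdot\mid X_V)$. Producing $X^*$ requires no further measurement of $X$.

### B. Case Where There Is One Round

Our first result extends the sufficiency of LDA to arbitrary covariances.

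**Theorem 1:** *Let $0<\gamma\le1$ and $0<\delta\le1/2$. There is a subspace $V$ with*
$$\dim V\le C\,Km\,\gamma^{-2}\log^8(K/\delta)$$
*such that, for every $m$-step strategy $T$, every class $k$ and every Borel set $E$,*
$$P_k\{(X_V,T(X^*))\in E\}\le e^\gamma P_k\{(X_V,T(X))\in E\}+\delta. \tag{1}$$

Thus any adaptive classifier can be run on the completed signal, with error at most $e^\gamma e_k(T)+\delta$. The same $V$ serves all strategies, priors and bounded losses. Averaging (1) also covers classes that are Gaussian mixtures, with $K$ the total number of components.

### C. Case Where There Are Several Rounds

The next two theorems are the main result.

**Theorem 2:** *Let $r\ge1$ and $0<\varepsilon\le1/2$. For every $m$-step classifier $T$ there is an $r$-round classifier $T'$ such that $e_k(T')\le e_k(T)+\varepsilon$ for all $k$, of size at most*
$$C\,r^4\varepsilon^{-3}\log^8(rK/\varepsilon)\;K^{1/\lceil r/2\rceil}\,m+(rK/\varepsilon)^C. \tag{2}$$
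*The last term can be omitted when $r\le2$.*

With $r=2\lceil\log K\rceil$, the coefficient of $m$ is polylogarithmic in $K$, however deep the tree $T$ may be.

**Theorem 3:** *In each of the following cases there are at most $K$ equiprobable Gaussian classes for which some $m$-step classifier has error at most $0.01$, while every $r$-round classifier of size at most $n_*$ has error at least $0.49$:*

*a) $r=1$, $m\ge2$, and $n_*=cKm$;*

*b) $r\ge1$, $m\ge Cr^2K$, and $n_*=c\,K^{1/\lceil r/2\rceil}m/(r^4\log(rK))$.*

*In case b) the classes are centered and their covariances have spectrum in $[2/3,4/3]$.*

### D. Case Where the Error Is Exponentially Small

Theorem 1 cannot hold with $\delta=0$.

**Theorem 4:** *For $K\ge3$ and $a\ge1$ there are $K$ equiprobable Gaussian classes for which a three-step classifier has error at most $2e^{-a^2/2}$, while every one-round classifier of size less than $K(K-1)/2$ has error at least $(Ka)^{-CK}$.*

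Taking $a^2$ to be a large multiple of $K\log K$ shows that the exponent $8$ in Theorem 1 cannot be replaced by a number below $1$.

## V. Algorithms

### A. The Fixed Subspace

For two Gaussian laws $P=\mathcal N(\mu,\Sigma)$ and $P'=\mathcal N(\mu',\Sigma')$, put $d=\mu-\mu'$ and $\bar\Sigma=(\Sigma+\Sigma')/2$. The *eigenvalues of the pair* are those of $\Sigma'^{-1}\Sigma$, written $\lambda_1\ge\dots\ge\lambda_N$. The Bhattacharyya distance is
$$B(P,P')=-\log\int\sqrt{dP\,dP'}=M+\Gamma,$$
where the mean and covariance terms are
$$M=\tfrac18d^\top\bar\Sigma^{-1}d,\qquad \Gamma=\tfrac12\log\det\bar\Sigma-\tfrac14\log\det(\Sigma\Sigma').$$
Let $B_{kl}(V)$ be this distance between the laws of $X_V$ in classes $k$ and $l$.

If $N\le2m$, we take $V=\mathbb R^N$. Otherwise, define
$$\Delta(P,P')=d^\top\Sigma'^{-1}d+\sum_{i\le m\ \text{or}\ i>N-m}(\lambda_i-1)^2. \tag{3}$$
For a given $V$, let $\nu_{kl}$ be the Gaussian law on $V$ with density $e^{B_{kl}(V)}\sqrt{p_k^Vp_l^V}$. The *hybrid* $G_{kl}$ is the Gaussian law on $\mathbb R^N$ under which $X_V$ has law $\nu_{kl}$ and, given $X_V$, the signal is distributed as in class $k$. Set
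$$L=\log(K/\delta),\qquad s=(L+1)/\gamma,\qquad \eta=1/(16s^2). \tag{4}$$

- Step 1) Start with $V=\{0\}$.
- Step 2) Find an ordered pair $(k,l)$ with $B_{kl}(V)\le L$ and $\Delta(G_{kl},G_{lk})>\eta$. If there is none, stop.
- Step 3) For this pair of hybrids, add to $V$ the vector $\Sigma'^{-1}d$ and $2m$ independent eigenvectors for the eigenvalues in (3). Return to Step 2.

The two hybrids agree on $V$, so each pass enlarges $V$. The main difficulty is to show that the number of passes is nearly linear in $K$, although there are $K(K-1)$ pairs.

### B. Shrinking the List of Candidates

With more rounds we maintain a list of candidate classes, as in [11]. A first round reads a subspace of dimension about $bm$. A second round reads the LDA directions of the conditional laws. We prove that these two rounds divide the length of the list by $b$. The last round applies Theorem 1 to the remaining classes.

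## VI. Conclusion

At fixed accuracy, the saving that ADA can achieve on Gaussian classes is governed by the number of classes and does not grow indefinitely with the dimension. It can be of order $K$, and for large budgets all but a polylogarithmic factor of it is available in logarithmically many rounds.

The logarithmic exponents have not been optimized. We do not know whether the additive term in (2) can be removed for $r\ge3$. The subspace of Theorem 1 takes polynomially many matrix operations to compute, but we make no efficiency claim for Theorem 2. As in [1], the class parameters are assumed known.

# Appendix

## VII. Proof of the Theorems

We use three standard facts.

**(F1)** Given a transcript $\omega$, a Gaussian signal has the law obtained by conditioning on $X_{W_\omega}$, where the span $W_\omega$ of the measured directions is treated as fixed. This follows by induction on the rounds. Conditional laws are regarded as nondegenerate Gaussians on the affine fibre.

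**(F2)** Taking marginals restricts the covariance forms, and conditioning restricts the precision forms. If either operation removes $j$ dimensions, the new eigenvalues of a pair satisfy $\lambda_i\ge\lambda_i'\ge\lambda_{i+j}$. In particular, neither operation increases $\Gamma$.

**(F3)** For positive definite $\Omega$, we have $d^\top\Omega^{-1}d=\max_v\langle v,d\rangle^2/v^\top\Omega v$. Such a term cannot increase on taking marginals, and it is preserved if the subspace contains $\Omega^{-1}d$.

The following four lemmas are proved in Sections VIII–X.

**Lemma 1:** *Let $G,G'$ be Gaussian laws with the same marginal on $V$. Suppose $N>2m$, $s\ge1$ and $\Delta(G,G')\le1/(16s^2)$. For any $m$-step strategy, the corresponding laws $Q,Q'$ of $(X_V,T(X))$ satisfy $\int(dQ/dQ')^s\,dQ\le e^{1/8}$.*

**Lemma 2:** *The algorithm of Section V-A makes at most $CK\gamma^{-2}L^8$ passes.*

**Lemma 3:** *Let $T$ be an $m$-step classifier, $b\ge1$ and $0<\varepsilon\le1/2$. There are a two-round strategy $S$ of size at most $Cbm\varepsilon^{-3}\log^5(K/\varepsilon)+(K/\varepsilon)^C$, and a list $\mathcal A$ determined by its transcript, such that $|\mathcal A|\le\max(4/\varepsilon,K/b)$ and*
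$$P_k\{T(X)=k,\ k\notin\mathcal A\}\le3\varepsilon\quad\text{for all }k.$$

For a pair of Gaussians, let $D(W)$ be the decrease of $\Gamma$ caused by conditioning on $X_W$. It does not depend on the observed value. By (F2) it is nonnegative and increases with $W$. The increment
$$D(W\mid V)=D(V+W)-D(V)$$
is the same quantity for the conditional laws given $X_V$. Let $\Gamma^W$ be the covariance term of the marginals on $W$.

**Lemma 4:** *a) Consider any strategy, possibly with early stopping. Let $\rho=\sqrt{dQ\,dQ'}$ for the two laws of its transcript, and let $M_\omega$ be the mean term of the conditional pair. Then*
$$\int e^{M+D(W_\omega)-M_\omega}\,\rho(d\omega)=1. \tag{5}$$

*b) If $\Sigma=I+A$, $\Sigma'=I-A$ and $\|A\|\le1/3$, then*
$$\tfrac14\|A\Pi_W\|_F^2\le D(W)\le\|A\Pi_W\|_F^2.$$

*c) If $\Sigma,\Sigma',I$ are pairwise within a factor $2$ as quadratic forms and $E=\Sigma-\Sigma'$, then*
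$$\tfrac1{64}\|E\Pi_W\|_F^2\le D(W)\le\|E\Pi_W\|_F^2,\qquad\Gamma^W\le\tfrac12\|\Pi_WE\Pi_W\|_F^2.$$

We write $|\rho|$ for the total mass of $\rho$. Recall that the total variation distance between $Q$ and $Q'$ is at most $\sqrt{1-|\rho|^2}$.

*Proof of Theorem 1:* Each pass adds at most $2m+1$ dimensions, so Lemma 2 gives the bound on $\dim V$. Fix the true class $k$, and put
$$f_l(x)=P_l\{(x,T(X))\in E\mid X_V=x\}.$$
On $\{\hat k=l\}$ we have $p_k^V\le\sqrt{p_k^Vp_l^V}$. The left side of (1) therefore exceeds the first term on the right by at most
$$\sum_{l\ne k}e^{-B_{kl}(V)}\int(f_l-e^\gamma f_k)_+\,d\nu_{kl}.$$
A term with $B_{kl}(V)>L$ is at most $e^{-L}$. For any other term, the stopping rule allows us to apply Lemma 1 to $(G_{lk},G_{kl})$. The integral is then at most
$$Q\{dQ/dQ'>e^\gamma\}\le e^{1/8-s\gamma}\le e^{-L}.$$
This use of a Rényi moment is familiar from differential privacy [12]. The sum is at most $Ke^{-L}=\delta$. □

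*Proof of Theorem 2:* Put $j=\lceil r/2\rceil-1$ and $b=K^{1/(j+1)}$. Apply Lemma 3 a total of $j$ times, each time to the classes on the current list, conditioned on all observations so far. A list with at most one element is left unchanged. After $2j$ rounds the list $\mathcal A$ has at most $\max(4/\varepsilon,b)$ elements, and
$$P_k\{T(X)=k,\ k\notin\mathcal A\}\le3j\varepsilon.$$

If one class remains, output it, and if none remains, decide arbitrarily. Otherwise, spend one more round applying Theorem 1 to the conditional laws of the listed classes, with $\gamma=\delta=\varepsilon$, and output $T(X^*)$. On $\{k\in\mathcal A\}$ the conditional error exceeds that of $T$ by at most $3\varepsilon$. Thus $e_k(T')\le e_k(T)+3(j+1)\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/(3r)$ and adding the sizes gives (2). For $r\le2$, Lemma 3 is not used. □

*Proof of Theorem 3-a):* Put $J=\lfloor K/2\rfloor$ and $n=m-1$. The signal has independent coordinates, namely a scalar $x_0$ and $J$ centered blocks of length $n$. In classes $(i,0)$ and $(i,1)$, let $x_0\sim\mathcal N(20i,1)$. All block variances are $1$, except that block $i$ has variance $1+a/\sqrt n$ in class $(i,1)$.

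An adaptive classifier reads $x_0$ and then the indicated block. By the usual chi-square tail bounds, its error is at most $0.01$ for a large absolute constant $a$.

Give a one-round classifier $i$ and $x_0$ for free. What remains is a projection on a subspace $W$ of the blocks, with $\dim W\le n_*$. Let $\Pi_i$ project on block $i$. Since $x-\log(1+x)\le x^2/2$ for $x\ge0$, the Kullback–Leibler divergence of $(i,1)$ from $(i,0)$ on $W$ is at most $a^2\operatorname{tr}(\Pi_W\Pi_i)/(4n)$. Its average over $i$ is at most $a^2n_*/(4nJ)$. Pinsker's inequality concludes the proof. □

*Proof of Theorem 3-b):* We iterate Example 1. Put
$$j=\lceil r/2\rceil,\quad b=\lfloor(K/2)^{1/j}\rfloor,\quad n=\lfloor m/(2j+2)\rfloor,\quad\alpha^2=C_0\log(rK)/n,$$
where $C_0$ is a large constant. We have $b\ge K^{1/j}/4$. The assumption on $m$ ensures that $\alpha\le1/3$ and $(j+1)(n+b)\le m$.

Take a $b$-ary tree of depth $j$, and attach one child to each of its leaves. Give each nonterminal node $u$ a block $z_u\in\mathbb R^n$, and each nonroot node $v$ a block $w_v\in\mathbb R^n$. For a path $v_0,\dots,v_{j+1}$ from the root, let $Q_i$ be the centered Gaussian law whose covariance is the identity except that
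$$\operatorname{Cov}(z_{v_{t-1}},w_{v_t})=\alpha I\qquad(1\le t\le i).$$
The $2b^j$ classes are the laws $Q_j$ and $Q_{j+1}$, over all paths.

An adaptive classifier descends the tree. At $u$ it reads $z_u$, then compares $\langle w_v,z_u\rangle/|z_u|$ with $\alpha\sqrt n/4$ for each child $v$. Its error is at most $(j+1)(be^{-\alpha^2n/32}+e^{-cn})\le0.01$.

Now fix a strategy with $2j$ rounds and size at most $n_*$. Let $W_t$ be the span of the first $t$ rounds. It is determined by the transcript of the first $t-1$ rounds. Let $\epsilon_i$ be the total variation distance between the transcripts of the first $\min(2i+1,2j)$ rounds under $Q_i$ and $Q_{i+1}$, averaged over the path. Put $\epsilon_{-1}=0$. We claim that, for every $\zeta>0$ and $0\le i\le j$,
$$\epsilon_i\le\epsilon_{i-1}+2\sqrt\zeta+\frac{3\alpha^2n_*}{b\zeta}. \tag{6}$$

For the pair $(Q_i,Q_{i+1})$, stop the strategy before round $t\le2i$ if $D(W_t)>\zeta$. When $i<j$, also stop before round $2i+1$ if $\Gamma^{W_{2i+1}}>\zeta$. Since $M=0$, identity (5) for the first $2i$ rounds of the stopped strategy gives $\int e^{-M_\omega}d\rho\ge e^{-\zeta}$. If round $2i+1$ takes place, its conditional Bhattacharyya distance is at most $M_\omega+\zeta$, by (F2) and (F3). The stopped transcripts thus have $|\rho|\ge e^{-2\zeta}$. Hence $\epsilon_i$ is at most $2\sqrt\zeta$ plus the average $Q_i$-probability of stopping.

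Let $\Pi_u$ project on $z_u$ and the $w$-blocks of the children of $u$. Lemma 4-c) gives
$$D(W)\le\alpha^2\operatorname{tr}(\Pi_W\Pi_{v_i}),\qquad\Gamma^W\le2\alpha^2\operatorname{tr}(\Pi_W\Pi_{w_{v_{i+1}}}).$$
A stop of the first kind requires $i\ge1$ and $\alpha^2\operatorname{tr}(\Pi_{W_{2i}}\Pi_{v_i})>\zeta$. This event is determined by $2i-1$ rounds, so replacing $Q_i$ by $Q_{i-1}$ changes its average probability by at most $\epsilon_{i-1}$. The law $Q_{i-1}$ is the same for the $b$ choices of $v_i$, whose projectors are mutually orthogonal. Markov's inequality bounds the resulting average by $\alpha^2n_*/(b\zeta)$.

Likewise, $Q_i$ does not depend on $v_{i+1}$, so a stop of the second kind has average probability at most $2\alpha^2n_*/(b\zeta)$. This proves (6).

Take $\zeta$ to be a small multiple of $r^{-2}$. For the stated $n_*$ with $c$ small, (6) gives $\epsilon_j\le0.02$. Even if the path is revealed after the measurements, the error is at least $(1-\epsilon_j)/2\ge0.49$. □

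*Proof of Theorem 4:* In class $k$, the first two coordinates are $u\sim\mathcal N(0,K^2)$ and $v=2ku-k^2+\xi/(2a)$, with $\xi$ an independent standard normal variable. There is a further independent coordinate $x_e$ for each pair $e=\{k<l\}$. It has law $\mathcal N(a,1)$ in class $k$, law $\mathcal N(-a,1)$ in class $l$, and law $\mathcal N(0,\sigma^2)$ in the other classes, where $\sigma^2=K^3a^2$.

The monic quadratic $k\mapsto k^2-2ku+v$ has absolute value below $1/2$ at no more than two integers, because its second divided differences equal $1$. The true class is one of them except with probability at most $e^{-a^2/2}$. If there are two candidates, the sign of their coordinate $x_e$ decides between them. This proves the upper bound.

Give a one-round classifier $(u,v)$ for free. What remains is a proper subspace $W$ of the span of the $x_e$. A unit normal to $W$ has a coordinate $e=\{k,l\}$ whose square is at least $2/K^2$. Every unit $w\in W$ then satisfies $1-w_e^2\ge2/K^2$.

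For classes $k,l$, this gives $w^\top\bar\Sigma w\ge\sigma^2/K^2$, whereas $|d|^2=2Ka^2$ on these coordinates. The mean term on $W$ is therefore at most $1/4$. By (F2), the covariance term is at most $K\log\sigma$. Finally, on $(u,v)$,
$$e^{-B}=\mathbb E\exp\!\big(-2a^2(k-l)^2(u-\tfrac{k+l}2)^2\big)\ge c/(aK^2).$$
Thus the total distance is $B\le CK\log(Ka)$, and the error is at least $e^{-2B}/(2K)$. □

## VIII. Estimates for Two Classes

*Proof of Lemma 1:* By adding measurements we may assume $\dim W_\omega=m$. Gaussian integration gives
$$\log\int(dG/dG')^s\,dG=\mathsf M+\Phi,$$
where
$$\mathsf M=\tfrac{s(s+1)}2\,d^\top\big((1+s)\Sigma'-s\Sigma\big)^{-1}d,\qquad\Phi=\sum_i\varphi(\lambda_i),$$
$$\varphi(\lambda)=-\tfrac12\big[s\log\lambda+\log(1-s(\lambda-1))\big].$$
All eigenvalues satisfy $|\lambda-1|\le1/(4s)$, and by (F2) this remains true for marginal and conditional pairs. We have $\varphi(1)=0$ and
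$$\varphi'(\lambda)=\frac{s(s+1)(\lambda-1)}{2\lambda(1-s(\lambda-1))}.$$
So $\varphi$ increases as $\lambda$ moves away from $1$, and $\varphi(\lambda)\le s^2(\lambda-1)^2$ on this interval. Let $F$ be the sum of $\varphi$ over the $2m$ eigenvalues in (3). Then $\mathsf M+2F\le2s^2\Delta\le1/8$.

Let $\mathsf M_\omega,\Phi_\omega$ be the two terms for the conditional laws of $X$ given the transcript. Let $\mathsf M_\omega^V,\Phi_\omega^V$ be those for the conditional laws of $X_V$. We claim that
$$\mathsf M_\omega^V\le\mathsf M_\omega,\qquad\Phi_\omega\ge\Phi-F,\qquad\Phi^V_\omega\le F.$$
The first inequality is (F3). The second is (F2), applied separately to the eigenvalues above and below $1$.

For the third, the form $\Sigma-\Sigma'$ vanishes on $V$, which has codimension at most $m$ in $V+W_\omega$. The marginal pair on $V+W_\omega$ therefore has at most $m$ eigenvalues on either side of $1$. By (F2), they are no farther from $1$ than the corresponding extreme eigenvalues of the original pair. Conditioning on $X_{W_\omega}$ preserves both properties, which proves the claim.

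Let $\varrho=(dG^T)^{1+s}(dG'^T)^{-s}$, where $G^T,G'^T$ are the laws of the transcript. Factorizing the likelihood ratios through the transcript gives
$$\int(dQ/dQ')^sdQ=\int e^{\mathsf M^V_\omega+\Phi^V_\omega}d\varrho\le e^{2F-\Phi}\int e^{\mathsf M_\omega+\Phi_\omega}d\varrho=e^{\mathsf M+2F}.\qquad\square$$

*Proof of Lemma 4:* The same factorization gives
$$e^{-M-\Gamma}=\int e^{-M_\omega-\Gamma+D(W_\omega)}\,d\rho,$$
which is a).

For b), write $A_W$ for the compression of $A$ to $W$. The expression for $\Gamma$ is unchanged when the covariances are replaced by the precisions, whose average is $(I-A^2)^{-1}$. The identity $\det\Lambda_{W^\perp}=\det\Lambda\cdot\det(\Lambda^{-1})_W$ yields
$$D(W)=-\tfrac12\log\det\big(I-(A^2)_W\big)+\tfrac14\log\det\big(I-(A_W)^2\big).$$
Now use $0\preceq(A_W)^2\preceq(A^2)_W$ and $x\le-\log(1-x)\le2x$ on $[0,1/9]$. Similarly,
$$\Gamma^W=-\tfrac14\log\det(I-(A_W)^2)\le\tfrac12\|A_W\|_F^2.$$

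For c), change coordinates so that $\bar\Sigma=I$. Then $\|A\|\le1/3$, and each of the squared norms above changes by a factor of at most $4$. □

## IX. Proof of Lemma 2

We control all pairs through a nearly linear number of them, using the least-element lists of Cohen [13]. Put $\ell=1+\log K$ and $R=2\lceil2\ell\rceil$.

**Lemma 5:** *Let $\mathcal G_1\supseteq\dots\supseteq\mathcal G_n$ be graphs on the $K$ classes. There is a random set $\mathcal H$ of ordered pairs, with $\mathbb E|\mathcal H|\le K(R+1)\ell$, with the following property. For each $t$ and each edge $\{k,l\}$ of $\mathcal G_t$, with probability at least $1/2$ there is a vertex $h$ within distance $R$ of both $k$ and $l$ in $\mathcal G_t$ such that $(k,h),(l,h)\in\mathcal H$.*

We call such an $h$ a *hub* for the edge at time $t$.

*Proof:* Order the vertices at random. Along a fixed nested family of sets, the expected number of distinct first elements is at most $\sum_{i\le K}1/i\le\ell$. Let $h(k,t,i)$ be the first vertex in the ball of radius $i$ about $k$ in $\mathcal G_t$. Let $\mathcal H$ consist of all pairs $(k,h(k,t,i))$ with $0\le i\le R$. The balls are nested in $t$, which bounds $\mathbb E|\mathcal H|$.

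They are also nested in $i$. By Markov's inequality, with probability at least $1/2$ two of the vertices $h(k,t,0),h(k,t,2),\dots,h(k,t,R)$ coincide. A ball about the neighbor $l$, of radius at most $R$, lies between the two corresponding balls. It has the same first vertex. □

Fix an ordered basis. For a Gaussian law $P$, put $\xi_P(x)=Z(x-\mu)$, where $Z$ is lower triangular with positive diagonal and $Z\Sigma Z^\top=I$. The entries of $\xi_P$ are the successive standardized prediction errors. The *lift* of $P$ is the centered Gaussian whose covariance is the second moment matrix $\hat\Sigma$ of $(1,X)$. Let $\hat B$ be the Bhattacharyya distance between lifts.

**Lemma 6:** *Let $\nu$ be the normalized geometric mean of $P$ and $P'$, and let $u=\xi_P-\xi_{P'}$.*

*a) $\mathrm{KL}(\nu\|P)\le2B$ and $\mathbb E_\nu|u|^2\le8B$.*

*b) $\hat B\le B$, and $\sqrt{\hat B}$ satisfies the triangle inequality.*

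*c) $\log\det(I+\mathbb E_Puu^\top)\le12\hat B$.*

*Proof:* We have $\mathrm{KL}(\nu\|P)+\mathrm{KL}(\nu\|P')=2B$. Write $\xi_P=A\xi_\nu+a$, with $A$ triangular. Then
$$2\,\mathrm{KL}(\nu\|P)-\mathbb E_\nu|\xi_P-\xi_\nu|^2=2\sum_i(A_{ii}-1-\log A_{ii})\ge0.$$
This is the Gaussian case of Talagrand's transport inequality [14]. Applying it to both $P$ and $P'$ gives a).

A block determinant calculation gives $\hat B=\Gamma+\frac12\log(1+2M)\le B$. Sra [15] proved that the square root of $\log\det\frac{S+S'}2-\frac12\log\det(SS')$ is a metric on positive definite matrices. This gives b).

For c), let $Z,Z',Z_0$ be the whitening matrices of the two lifts and of their geometric mean. Put $A=ZZ_0^{-1}$ and $J=(Z-Z')Z_0^{-1}$. We have $Z(1,x)=(1,\xi_P(x))$, and similarly for $Z'$. So $\mathbb E_Puu^\top$, bordered by a zero row and column, equals $JA^{-1}A^{-\top}J^\top$. The quantity in c) is therefore
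$$\log\frac{\det(A^\top A+J^\top J)}{\det(A^\top A)}\le\big[\operatorname{tr}(A^\top A-I)-\log\det(A^\top A)\big]+\|J\|_F^2.$$
By a) for the lifts, the bracket is at most $4\hat B$ and the last term is at most $8\hat B$. □

*Proof of Lemma 2:* We use a log-determinant potential, as in the analysis of linear bandits [16]. Let $V_0\subset\dots\subset V_n$ be the successive subspaces, and choose an orthonormal basis adapted to them. Write $\xi_k=\xi_{P_k}$. A superscript $(t)$ denotes the leading block of order $\dim V_t$ of a matrix.

Apply Lemma 5 to the graphs $\mathcal G_t$ whose edges are the pairs with $B_{kl}(V_{t-1})\le L$. For $(k,h)\in\mathcal H$, let $\tau_{kh}$ be the last $t\le n$ with $\hat B_{kh}(V_t)\le R^2L$. Let $H_{kh}$ be the matrix
$$\big[\mathbb E_{P_k}(\xi_k-\xi_h)(\xi_k-\xi_h)^\top\big]^{(\tau_{kh})},$$
padded with zeros. Put $H=\sum_{\mathcal H}H_{kh}$ and $\Psi_t=\log\det(I+H^{(t)})$.

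The sequence $\Psi_t$ is nondecreasing and starts at $0$. The function $\log\det(I+\cdot)$ is subadditive on positive semidefinite matrices, so Lemma 6-c) gives
$$\Psi_n\le12R^2L\,|\mathcal H|. \tag{7}$$

Suppose that the pair $(k,l)$ selected in pass $t$ has a hub $h$. By Lemma 6-b), $\tau_{kh},\tau_{lh}\ge t-1$. Apart from at most $|\mathcal H|$ passes, both are at least $t$. We show that in this case
$$\Psi_t-\Psi_{t-1}\ge c\eta/L. \tag{8}$$

Work on $V_t$, under the hybrid $G=G_{kl}$ of this pass. Split $u=\xi_k-\xi_l$ into its old entries $u'$ and its new entries $u''$. Lemma 6-a) gives $\mathbb E_G|u'|^2\le8L$. Put $\Theta=\mathbb E_G|u''|^2$.

*The new entries are not small.* With $G'=G_{lk}$ we have $\xi_G-\xi_{G'}=(0,u'')$. Write $\xi_{G'}=A\xi_G+a$. The squared singular values $\sigma_i^2$ of $A$ are the eigenvalues of the pair $(G,G')$ on $V_t$. By Step 3 they include those in (3), and $|a|^2$ is the first term of (3). Since $\operatorname{tr}A\le\sum\sigma_i$,
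$$\Theta=\|A-I\|_F^2+|a|^2\ge\sum_i(\sigma_i-1)^2+|a|^2.$$
If $\Theta\le1$, then every $\sigma_i\le2$, so $\eta<\Delta\le9\Theta$. In all cases, $\Theta\ge\eta/9$.

*The potential controls $u$.* Under $G$, the vector $\xi_k$ has covariance at most $2I$, because the precision of $\nu_{kl}$ is the average of the two marginal precisions. Its mean has squared norm at most $4L$, by Lemma 6-a). As $L\ge1$, every affine function $f$ satisfies $\mathbb E_Gf^2\le7L\,\mathbb E_{P_k}f^2$. Expressing $f$ in terms of $\xi_l=\xi_k-u$, we also obtain
$$\mathbb E_Gf^2\le\kappa\,\mathbb E_{P_l}f^2,\qquad\kappa=30L+2\Theta.$$
Apply these bounds to the two parts of $u=(\xi_k-\xi_h)-(\xi_l-\xi_h)$. They give $\mathbb E_Guu^\top\preceq2\kappa H^{(t)}$.

*The potential increases.* For $w=(w',w'')$, the triangle and Cauchy–Schwarz inequalities give
$$\mathbb E_G\langle w'',u''\rangle^2\le\Big(\sqrt{2\kappa\,w^\top H^{(t)}w}+\sqrt{8L}\,|w'|\Big)^2\le(2\kappa+8L)\big(w^\top H^{(t)}w+|w'|^2\big).$$
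Minimize over $w'$. The Schur complement of the old block in $I+H^{(t)}$ is thus at least $I+\mathbb E_Gu''u''^\top/(2\kappa+8L)$. Its determinant is at least $1+\Theta/(68L+4\Theta)$, which proves (8).

By (7) and (8), at most $C|\mathcal H|R^2L^2/\eta$ passes have a hub. Their expected number is at least $n/2$. Hence $n\le CK\ell^4L^2/\eta\le CK\gamma^{-2}L^8$. □

## X. Proof of Lemma 3

In this section the parameters (4) are replaced by
$$\beta=\frac\varepsilon{24},\qquad\eta=\frac{\varepsilon^2}{288},\qquad L=\log\frac{K^3}{\varepsilon^2},\qquad\theta^2=\frac{\eta e^{-L}}{6K^2}.$$
We first show that a classifier which recognizes many classes has a single branch that is relevant to many pairs.

**Lemma 7:** *Let $\mathcal A$ be a set of at least $4/\varepsilon$ Gaussian classes. Suppose an $m$-step classifier satisfies $P_k\{T(X)=k\}\ge\varepsilon$ for all $k\in\mathcal A$. Then there are a subspace $W$ of dimension at most $m$ and at least $\beta|\mathcal A|/4$ disjoint pairs in $\mathcal A$ with $M_{kl}+D_{kl}(W)>\eta$.*

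*Proof:* It suffices to find $W$ for which a fraction at least $\beta$ of $\mathcal A^2$ satisfies the inequality, since a maximal matching then has the required size. Suppose there is no such $W$.

Along a run of $T$, let $W_t$ be the span of the first $t$ measurements. Let $\tau_{kl}$ be the first $t\in\{0,\dots,m\}$ with $M_{kl}+D_{kl}(W_t)>\eta$, or $\infty$ if there is none. Stop the run just before measurement $\tau_{kl}$, making no measurement if $\tau_{kl}=0$. By (5), the laws of this stopped transcript under $P_k$ and $P_l$ are within $\sqrt{2\eta}$ in total variation. The stopped transcript determines $W_t$ for all $t\le\min(\tau_{kl},m)$.

Let $\sigma_k$ be the first $t$ at which more than half of the classes $h$ have $\tau_{kh}\le t$. Let $E_{kl}$ be the event $\min(\tau_{kl},\sigma_k)<\infty$. In every run, $E_{kl}$ holds for a fraction less than $3\beta$ of the pairs.

On $E_{kl}$, at least half of the classes $h$ satisfy
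$$\min(\tau_{kl},\sigma_k)\le\min(\tau_{kh},m).$$
This last event is contained in $E_{kl}$, and it is determined by the transcript stopped for $(k,h)$. Consequently,
$$P_k(E_{kl})\le\frac2{|\mathcal A|}\sum_hP_h(E_{kl})+2\sqrt{2\eta}.$$
Using the transcript stopped for $(k,l)$, we also have
$$P_k\{T(X)=k\}\le P_k(E_{kl})+P_l\{T(X)=k\}+\sqrt{2\eta}.$$
Averaging over $k$ and $l$ gives $\varepsilon\le6\beta+3\sqrt{2\eta}+1/|\mathcal A|\le3\varepsilon/4$, a contradiction. □

*Proof of Lemma 3:* There are four steps.

*1) Removing large eigenvalues.* For each pair, consider the eigenvalues outside $[(1+\theta)^{-1},1+\theta]$. Each contributes at least $\theta^2/36$ to $\Gamma$. If there are at least $q=\lceil36L/\theta^2\rceil$ of them, put $q$ corresponding eigenvectors in a subspace $V_0$, so that $B_{kl}(V_0)\ge L$. Otherwise put all the corresponding eigenvectors in $V_0$, and call the pair *regular*. We have $\dim V_0\le K^2q\le(K/\varepsilon)^C$.

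Given $X_V$ with $V\supseteq V_0$, the eigenvalues of a regular pair lie in the above interval. By Lemma 4-b),
$$D_{kl}(U\mid V)\le\theta^2\dim U\quad\text{for every subspace }U. \tag{9}$$
Within a connected component of the graph of regular pairs, the conditional covariances agree up to a factor $(1+\theta)^K\le2$. Normalize one of them to $I$. Lemma 4-c) and the triangle inequality for the Frobenius norm give, for classes $k_0,\dots,k_p$ in that component,
$$\sqrt{D_{k_0k_p}(W\mid V)}\le8\sum_{i=1}^p\sqrt{D_{k_{i-1}k_i}(W\mid V)}. \tag{10}$$

*2) The first round.* Call a pair *close at $V$* if it is regular and $D_{kl}(V\mid V_0)\le L$. Start from $V=V_0$. Replace $V$ by $V+W$ whenever $\dim W\le m$ and at least $\beta K/(4b)$ disjoint close pairs satisfy $D_{kl}(W\mid V)>\eta/3$. Each replacement enlarges $V$. The first round observes $X_V$ for the final $V$.

The strict inequalities allow $W$ to be chosen from a fixed countable dense family. Together with a Borel choice of eigenvectors, this makes the construction measurable in the class parameters, as needed when the lemma is iterated.

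Let $V_0\subset\dots\subset V_n$ be the successive subspaces. Apply Lemma 5 to the graphs of pairs close at $V_{t-1}$. Suppose a pair $\{k,l\}$ used at step $t$ has a hub $h$. By (10), both $D_{kh}(V_{t-1}\mid V_0)$ and $D_{lh}(V_{t-1}\mid V_0)$ are at most $64R^2L$. Again by (10), one of them increases by at least $\eta/768$ in this step. Charge the corresponding element of $\mathcal H$.

Disjoint pairs charge distinct elements, and each element is charged at most $CR^2L/\eta$ times in all. Taking expectations gives
$$\frac{n\beta K}{8b}\le CK(R+1)\ell R^2L/\eta.$$
Thus $n\le Cb\varepsilon^{-3}\log^5(K/\varepsilon)$.

*3) The second round.* Given $X_V=x$, observe the vectors $\bar\Sigma^{-1}d$ of all the conditional pairs. They span a subspace $U$ of dimension at most $K^2$, so the strategy has the stated size.

Fix a regular pair. Let $\rho_1,\rho_2$ be the measures of Lemma 4 after one and two rounds. Let $M_x,M_\omega$ be the corresponding conditional mean terms. By (F3), the second round has conditional Bhattacharyya distance at least $M_x$. Hence (5) gives
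$$|\rho_2|\le\int e^{-M_x}d\rho_1=e^{-M-D(V)}. \tag{11}$$
By (11) and the choice of $V_0$, every pair that is not close has $|\rho_2|\le e^{-L}$.

For a close pair, (5) after two rounds, together with (9) and (11), gives
$$\int e^{-M_\omega}d\rho_2\ge e^{-K^2\theta^2}|\rho_2|.$$
Therefore $\int(1-e^{-M_\omega})\,d\rho_2\le K^2\theta^2$, and
$$\rho_2\{M_\omega>\eta/3\}\le6K^2\theta^2/\eta=e^{-L}. \tag{12}$$

*4) The list.* Let $p_k(\omega)$ be the likelihoods of the two-round transcript. Call $k$ *plausible* if $p_k\ge(\varepsilon/K)\max_lp_l$. The true class fails to be plausible with probability at most $\varepsilon$.

Call $\omega$ *bad* if two distinct plausible classes are not close, or have conditional mean term above $\eta/3$. If $k,l$ are plausible, every likelihood is at most $(K/\varepsilon)\sqrt{p_kp_l}$. By step 3, under any class the probability of a bad transcript is at most $K^2(K/\varepsilon)e^{-L}=\varepsilon$.

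For bad $\omega$, let $\mathcal A$ be empty. Otherwise let it consist of the plausible $k$ with $P_k\{T(X)=k\mid\omega\}\ge\varepsilon$. Then $P_k\{T(X)=k,\ k\notin\mathcal A\}\le3\varepsilon$.

Finally, suppose $|\mathcal A|>\max(4/\varepsilon,K/b)$. Apply Lemma 7 to the conditional laws given $\omega$. Since $\omega$ is not bad, it yields a subspace $W$ of dimension at most $m$ and at least $\beta K/(4b)$ disjoint close pairs with $D_{kl}(W\mid V+U)>2\eta/3$. By (9),
$$D_{kl}(W\mid V+U)\le D_{kl}(W\mid V)+D_{kl}(U\mid V+W)\le D_{kl}(W\mid V)+\eta/3.$$
So all these pairs have $D_{kl}(W\mid V)>\eta/3$, which contradicts the termination of step 2. □
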